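\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=20mm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\Hl}{H_{\mathrm{low}}}
\newcommand{\Hh}{H_{\mathrm{high}}}

\begin{document}

\title{On a Sharp Stochastic Lower Bound for the Maximum of a Random Assignment Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an $n\times m$ matrix, $m\ge n$, of i.i.d.\ entries with an arbitrary distribution function $F$, and put $\kappa=(m!/(m-n)!)^{1/n}$. We prove that there is a random assignment whose entries jointly dominate $n$ independent variables with distribution function $F^\kappa$. Hence the maximum of the assignment process dominates the sum of these variables. For every $n$ and $m$ the constant $\kappa$ is the best possible, and it is so for each of the Gaussian, exponential, Gumbel and uniform laws separately.
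\end{abstract}

\section{Introduction}\label{sec:intro}

Write $[n]=\{1,\dots,n\}$ and let $m\ge n$. As in \cite{Mos25}, we call an injection $\pi\colon[n]\to[m]$ a \emph{generalized permutation}.

Let $(X_{ij})$ be an $n\times m$ matrix of independent copies of a real random variable $X$ with distribution function $F$. The \emph{assignment process} and its maximum are
\[
S(\pi)=\sum_{i=1}^n X_{i,\pi(i)},\qquad \M_{n,m}=\max_\pi S(\pi).
\]
For real $a>0$, let $M_a$ have distribution function $F^a$. For integer $a$ this is the law of the maximum of a sample of size $a$. Different superscripts, as in $M_a^{(i)}$, mark independent variables. The sign $\preceq$ denotes stochastic order, and $\Exp(a)$ is the exponential law of rate $a$.

We first review what is known. For the \emph{minimum} over a square matrix with $\Exp(1)$ entries, Aldous \cite{Al01} proved that the expectation tends to $\pi^2/6$. Its exact value, also for rectangular matrices, was found in \cite{LW04,NPS05}. More recently, W\"astlund \cite{W26} gave a recursion for the moment generating function, and Mordant \cite{Mor26} proved a central limit theorem for uniform entries.

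For the maximum with standard Gaussian entries, Mordant and Segers \cite{MS21} showed that $\E\M_{n,n}\sim n\sqrt{2\log n}$. Lifshits and Tadevosian \cite{LT22} expressed the answer for a wide class of laws through the quantile function $g(p)=\inf\{r\colon\Prob(X\ge r)<p\}$. Moskalenko passed to rectangular matrices and proved the following.

\begin{theorem}[\cite{Mos25}]\label{th:known}
Let $\E X^-<\infty$, let $g$ be slowly varying at $0$ with $g(0+)=+\infty$, and let $m=m(n)\ge n$. Then, as $n\to\infty$,
\[
\E\M_{n,m}\sim n\,g(1/m)\qquad\text{and}\qquad \frac{\M_{n,m}}{n\,g(1/m)}\xrightarrow{\Prob}1 .
\]
\end{theorem}

This theorem and the large deviation estimates of \cite{Mos25} are all drawn from the inequalities
\begin{equation}\label{eq:greedy}
\sum_{k=m-n+1}^{m}M_k^{(k)}\ \preceq\ \M_{n,m}\ \preceq\ \sum_{i=1}^nM_m^{(i)},
\end{equation}
which hold for every $F$. The right side is the sum of the row maxima, and the left side is the output of the greedy algorithm. The last greedy rows may have very few choices, and for some laws this is costly. For $m=n$ and entries uniform on $[0,1]$, the mean of the greedy sum is about $n-\log n$, whereas $\E\M_{n,n}>n-2$ \cite{K87}.

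We ask how large a sample can be guaranteed to all the rows at once, with the summands still independent. The answer is the geometric mean of the greedy sample sizes,
\[
\kappa=\bigl(m(m-1)\cdots(m-n+1)\bigr)^{1/n}\ \ge\ (m!)^{1/m}\ >\ m/e .
\]
Namely, for every $F$ and all $n\le m$,
\begin{equation}\label{eq:main}
\sum_{i=1}^nM_\kappa^{(i)}\ \preceq\ \M_{n,m}\ \preceq\ \sum_{i=1}^nM_m^{(i)} .
\end{equation}
The lower bound even holds entry by entry (Theorem~\ref{th:main}). For a class of light-tailed laws that contains all the examples of \cite{LT22}, it fails with any larger constant, whatever $n$ and $m$ are (Theorem~\ref{th:sharp}). For the expectation and the negative exponential moments, the arithmetic mean of the greedy sample sizes is admissible (Theorem~\ref{th:mean}). We also bound the probability of a complete matching in a random bipartite graph, and remove the moment assumption from the law of large numbers (Corollaries~\ref{cor:match} and~\ref{cor:lln}).

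Apart from \eqref{eq:greedy}, the closest general result that we know is due to Frankston, Kahn, Narayanan and Park \cite{FKNP21}. In their terminology, $\kappa$ is the spread of the family of generalized permutations. Their theorems bound the expected minimum for uniform entries by $Cn/\kappa$, and the matching threshold by $C\log n/\kappa$, with an unspecified absolute constant $C$. They apply to all spread families, but do not give a stochastic comparison with independent variables.

\section{Lower bound by identically distributed maxima}\label{sec:main}

\begin{theorem}\label{th:main}
Let $F$ be any distribution function and let $n\le m$. The matrix $(X_{ij})$, a random generalized permutation $\pi$, and independent variables $Y_1,\dots,Y_n$ with distribution function $F^\kappa$ can be defined on one probability space so that almost surely
\[
X_{i,\pi(i)}\ge Y_i\qquad\text{for all } i\in[n].
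\]
In particular, \eqref{eq:main} holds.
\end{theorem}

We take for $\pi$ the minimal assignment of an associated exponential matrix. Its entries become independent after conditioning on $n-1$ auxiliary variables (Lemma~\ref{lm:law}). We dominate them by independent variables with unequal laws (Lemma~\ref{lm:indep}), and then replace these laws by their geometric mean (Lemmas~\ref{lm:product} and~\ref{lm:average}).

The case $n=1$ is trivial, so in this section $n\ge2$. Put
\[
l=m-n+1,\qquad q=\lceil\kappa\rceil,\qquad H(t)=1-e^{-\kappa t}.
\]
Then $l<\sqrt{lm}\le\kappa<(l+m)/2$ and $l<q\le m$.

We begin with a counting formula. By a \emph{tree} we mean a map $T\colon[n]\to\{0,\dots,n\}$ whose iterates take every point to $0$.

\begin{lemma}\label{lm:trees}
Let $w_0,\dots,w_n>0$ and $w(A)=\sum_{j\in A}w_j$. Let the sets $A_1,\dots,A_n\subseteq\{0,\dots,n\}$ be totally ordered by inclusion, with $0,i\in A_i$. Then
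\[
\sum_{T}\prod_{i=1}^n w_{T(i)}\mathbf 1\{T(i)\in A_i\}=\frac{w_0}{w_0+\dots+w_n}\prod_{i=1}^nw(A_i),
\]
where the sum is over all trees.
\end{lemma}

\begin{proof}
The formula is clear for one non-root vertex. For the induction step, let $A_1$ be the smallest set. Given $T(1)=j\in A_1\setminus\{1\}$, merge $1$ into $j$ and add their weights. Both vertices lie in every $A_i$, so the numbers $w(A_i)$ and the total weight are unchanged. The weight of the root becomes $w_0+w_1\mathbf 1\{j=0\}$. It remains to apply the induction hypothesis and the identity
\[
\sum_{j\in A_1\setminus\{1\}}w_j\bigl(w_0+w_1\mathbf 1\{j=0\}\bigr)=w_0\,w(A_1).\qedhere
\]
\end{proof}

Let $(E_{ij})$ be an $n\times m$ matrix of independent $\Exp(1)$ variables. Let $\pi^*$ be the almost surely unique minimizer of $\sum_iE_{i,\pi(i)}$, and put $\xi_i=E_{i,\pi^*(i)}$.

To describe the law of $\xi$, take independent variables $\tau_b\sim\Exp(b(m-b))$, $l\le b<m$. For $l\le k\le m$, let $B_k(t)$ be the path that starts at $k$, spends time $\tau_b$ at each level $b=k,\dots,m-1$ in turn, and then stays at $m$. Given $\tau$, let $\zeta_l,\dots,\zeta_m$ be independent with
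\[
\Prob(\zeta_k>t\mid\tau)=\exp\Bigl(-\int_0^tB_k(s)\,ds\Bigr).
\]

The proof of the next lemma uses the shortest-path change of variables of Mordant \cite{Mor26}, and his observation that the admissible tree edges form nested sets. He obtains a conditionally independent model of this kind as an approximation for large square matrices with uniform entries. Independent exponential gaps appear already in \cite{NPS05}.

\begin{lemma}\label{lm:law}
The vector $\xi$ is distributed as $(\zeta_l,\dots,\zeta_m)$ listed in an independent uniformly random order.
\end{lemma}

\begin{proof}
Put $\theta=m-n$. By the symmetry of the columns, the density of $\xi$ at $x\in(0,\infty)^n$ equals $(\theta+1)\cdots(\theta+n)Q_\theta(x)$. Here $Q_\theta(x)$ is $e^{-\sum x_i}$ times the probability that the identity map is optimal, given $E_{ii}=x_i$ for $i\in[n]$.

Let $\theta>0$ and set $E_{i0}=\min_{j>n}E_{ij}$. Then $E_{ij}\sim\Exp(w_j)$ for $0\le j\le n$, where $w_0=\theta$ and $w_1=\dots=w_n=1$. For $i\in[n]$ and $j\in\{0,\dots,n\}\setminus\{i\}$, give the arc $i\to j$ the length $E_{ij}-x_i$. Any other generalized permutation differs from the identity along disjoint cycles and paths that end in unused columns. So the identity is optimal exactly when no cycle and no path to $0$ has negative length. This description defines $Q_\theta$ for all real $\theta>0$. For $\theta=0$ only cycles matter, and $Q_\theta\to Q_0$ as $\theta\downarrow0$, because $E_{i0}\to\infty$ in probability.

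On the event of optimality, let $v_i\ge0$ be the distance from $i$ to $0$, with $v_0=0$. Almost surely the shortest paths are unique, and their first arcs form a tree. Up to a null set, the event occurs with tree $T$ and distances $v\ge0$ if and only if $E_{ij}\ge x_i+v_i-v_j$ for all arcs, with equality on the arcs of $T$. For fixed $T$, the change of variables from $(E_{i,T(i)})_i$ to $v$ is triangular with Jacobian $1$. Integrating out the other entries, we get
\[
Q_\theta(x)=\int_{(0,\infty)^n}\exp\Bigl(-\sum_{i=1}^n\sum_{j=0}^nw_j(x_i+v_i-v_j)_+\Bigr)\sum_T\prod_{i=1}^nw_{T(i)}\mathbf 1\{v_{T(i)}<x_i+v_i\}\,dv .
\]
The terms $j=i$ supply the factor $e^{-\sum x_i}$. Put $W(s)=\theta+\#\{j\in[n]\colon v_j<s\}$. Lemma~\ref{lm:trees} with $A_i=\{j\colon v_j<x_i+v_i\}$ gives
\[
Q_\theta(x)=\frac{\theta}{\theta+n}\int_{(0,\infty)^n}\prod_{i=1}^n W(v_i+x_i)\exp\Bigl(-\int_0^{v_i+x_i}W(s)\,ds\Bigr)\,dv .
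\]

On the region $v_1<\dots<v_n$, put $\tau_{\theta+j}=v_{j+1}-v_j$ for $1\le j<n$. Then $W(v_i+t)=B_{\theta+i}(t)$ for almost every $t>0$, and
\[
\sum_{i=1}^n\int_0^{v_i}W(s)\,ds=\theta n v_1+\sum_{j=1}^{n-1}(\theta+j)(n-j)\tau_{\theta+j}.
\]
After integration in $v_1$, this region contributes $p_\theta(x)/\bigl(n!\,(\theta+1)\cdots(\theta+n)\bigr)$, where $p_\theta$ is the density of $\zeta$ built on the levels $\theta+1,\dots,\theta+n$. Summing over the $n!$ regions proves the lemma for $\theta>0$. Since $p_\theta\to p_0$ by dominated convergence, the case $\theta=0$ follows.
\end{proof}

We now remove the dependence caused by $\tau$. Define
\[
r_b=\begin{cases} b(m-\kappa)+l(\kappa-b), & l\le b<q,\\ q(m-b), & q\le b\le m.\end{cases}
\]
Consider a particle that starts at $k$ and, while at $b$, jumps to $b+1$ at rate $r_b$ and is killed at rate $b$. There is one exception: if a particle started at $k<q$ reaches $q$, then it stays there and is killed at rate $\kappa$. Thus we have two separate chains, a lower one on $\{l,\dots,q\}$ and an upper one on $\{q,\dots,m\}$. Let $H_k$, $l\le k\le m$, be the distribution function of the lifetime of the particle started at $k$.

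\begin{lemma}\label{lm:indep}
There is a coupling in which $\zeta_k\le Z_k$ for all $k$, where $Z_l,\dots,Z_m$ are independent and $Z_k$ has distribution function $H_k$.
\end{lemma}

\begin{proof}
Put $\gamma_k=\kappa$ for $k<q$ and $\gamma_k=m$ for $k\ge q$. Lowering the conditional hazard rate from $B_k$ to $\min(B_k,\gamma_k)$ produces conditionally independent variables $\zeta'_k\ge\zeta_k$. Given $\tau$, the density of $\zeta_j'$ at $s$ is
\[
e^{-\gamma_js}\exp\Bigl(\sum_{b=j}^{m-1}(\gamma_j-b)_+\tau_b\Bigr)\cdot\Bigl[\min(B_j(s),\gamma_j)\exp\Bigl(-\int_s^\infty(\gamma_j-B_j(u))_+\,du\Bigr)\Bigr].
\]
The factor in square brackets is positive, bounded, and nonincreasing in every $\tau_b$.

Fix $k$ and condition on $\zeta'_j$ and $\tau_j$ for all $j<k$. By Bayes' formula, the conditional law of $(\tau_b)_{k\le b<m}$ has a bounded nonincreasing density with respect to $\bigotimes_b\Exp(\rho_b)$, where
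\[
\rho_b=b(m-b)-\sum_{j=l}^{k-1}(\gamma_j-b)_+\ \ge\ (b-k+l)(m-b)>0 .
\]
If $k\le b<q$, then $\rho_b\ge b(m-b)-(b-l)(\kappa-b)=r_b$. If $q\le k\le b$, then $\rho_b=(b-k+q)(m-b)\ge r_b$.

The function $\Prob(\zeta_k'>t\mid\tau)$ is nondecreasing in $\tau$ and depends only on the coordinates covered by these two cases. By Harris' inequality \cite{H60}, a nondecreasing and a nonincreasing function have nonpositive covariance under a product measure. So the conditional probability of $\{\zeta'_k>t\}$ is at most the mean of this function under $\bigotimes_b\Exp(\rho_b)$. Lowering the relevant rates to $r_b$ can only increase the mean, and turns it into $1-H_k(t)$. Therefore
\[
\Prob(\zeta_k'>t\mid\zeta_l',\dots,\zeta_{k-1}')\le1-H_k(t).
\]
The successive quantile coupling, driven by independent uniform variables, completes the proof.
\end{proof}

For $k<m$, let $H_k^*$ be the lifetime distribution function from the next state of the same chain. Thus $H^*_{q-1}=H$, and $H_k^*=H_{k+1}$ otherwise. Put also $H_m^*=H_m$. The backward equation reads
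\begin{equation}\label{eq:backward}
H_k'=k(1-H_k)+r_k(H_k^*-H_k),\qquad H_k(0)=0 .
\end{equation}

\begin{lemma}\label{lm:ratio}
Each ratio $H_k^*/H_k$ is nonincreasing on $(0,\infty)$. In particular, $H_k^*\ge H_k$.
\end{lemma}

\begin{proof}
Fix one of the two chains. Let $\eta_b$ be the killing rate at its state $b$, and let $f_b>0$ be the lifetime density from that state. In this proof $r_b$ is read as $0$ at the last state. Then $f_b(0)=\eta_b$ and
\[
\psi_b:=f_b'/f_b=-\eta_b-r_b+u_b,\qquad u_b:=r_bf_{b+1}/f_b\ge0 .
\]
With $d_b=\psi_b-\psi_{b+1}$ we have $\psi_b'=-u_bd_b$. Hence
\[
d_b'=-u_bd_b+u_{b+1}d_{b+1},
\]
where the last term is absent if $b+1$ is the last state.

Next, $\psi_b(0)=-\eta_b+(r_b/\eta_b)(\eta_{b+1}-\eta_b)$. In both chains, $r_b/\eta_b$ and $\eta_{b+1}-\eta_b$ are nonnegative and nonincreasing in $b$. So $d_b(0)\ge0$, and downward induction on $b$ gives $d_b\ge0$ at all times. Thus $f_{b+1}/f_b$ is nonincreasing, and so is the ratio of the integrals of these densities over $[0,t]$. The latter ratio tends to $1$ at infinity.
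\end{proof}

The next estimate says that the lower chain moves fast enough. Put
\[
\mu=\frac1{m-q+1}\sum_{k=q}^m\log\frac k\kappa\ \in[0,1).
\]

\begin{lemma}\label{lm:rates}
For $l\le b<q$ we have $r_b\ge\sum_{k=l}^b(\kappa-k+\kappa\mu)$.
\end{lemma}

\begin{proof}
Let $h=b-l+1$. Since $\log x\le x-1$,
\begin{equation}\label{eq:mu}
2\kappa\mu\le m+q-2\kappa .
\end{equation}

\emph{Case $h=1$.} Here $r_l\ge(m-\kappa)+(\kappa-l)$, and $\kappa\mu\le m-\kappa$ by \eqref{eq:mu}.

\emph{Case $h=2$.} With $d=\kappa-l-1>0$, the claim is
\begin{equation}\label{eq:h2}
(l+1)(m-\kappa)+ld\ge2d+1+2\kappa\mu .
\end{equation}
By \eqref{eq:mu}, it suffices to have $(l-1)(m-\kappa)+(l-2)d+m-q\ge1$. For $l\ge2$ this follows from $m-\kappa>\kappa-l>1$.

For $l=1$ the sufficient condition reads $\kappa+q\le m+1$, and $\kappa>2$ forces $m\ge4$. The condition holds for $m=5$, where $q=3$, and for $m\ge6$, where $m!\le(m/2)^m$. For $m=4$, inequality \eqref{eq:h2} itself reads $\kappa(3+2\mu)\le9$. It holds because $\kappa=24^{1/4}<2.22$ and $\mu=\frac14\log6<0.45$.

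\emph{Case $h\ge3$.} From $b<\kappa<(l+m)/2$ we get $n\ge2h$ and $\kappa-l+1>h$. Hence
\[
r_b=h(m-\kappa-l)+(l-1)n+(\kappa-l+1)\ \ge\ h(m-\kappa+l-1).
\]
The sum in the lemma is at most $h(\kappa+\kappa\mu-l-1)$. So it suffices to prove
\begin{equation}\label{eq:numeric}
\kappa(2+\mu)\le m+2l .
\end{equation}
Jensen's inequality and the tangent to the logarithm at $7/4$ give
\[
\mu\le\log\frac{m+\kappa+1}{2\kappa}\le\frac{2(m+\kappa+1)}{7\kappa}+\log\frac74-1,
\]
so that $\kappa(2+\mu)\le\frac27(m+1)+1.846\,\kappa$.

By the trapezoidal rule, $\int_l^m\log s\,ds\ge n\log\kappa-\frac12\log(lm)\ge(n-1)\log\kappa$. Thus $\kappa\le mI(l/m)$, where
\[
I(x)=\exp\int_0^1\log\bigl(s+(1-s)x\bigr)\,ds=e^{-1}x^{-x/(1-x)} .
\]
The function $I$ is concave, being a geometric mean of positive affine functions. Its tangent at $1/16$ is $0.3848\ldots+0.9240\ldots\cdot x$. Therefore $\kappa\le0.385m+0.925l$, which gives $1.846\,\kappa\le\frac57m+\frac{12}7l$. As $l\ge1$, this proves \eqref{eq:numeric}.
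\end{proof}

The following inequality is the main step. Its two sides are equivalent as $t\to0$, because $H_k(t)\sim kt$.

\begin{lemma}\label{lm:product}
For all $t>0$ we have $\prod_{k=l}^mH_k(t)\ge H(t)^n$.
\end{lemma}

\begin{proof}
Put
\[
c_k=\frac k\kappa,\qquad y_k=\log\frac H{H_k},\qquad \Sigma=\sum_{k=l}^my_k,\qquad \Delta_k=\log\frac{H_k^*}{H_k}\ge0 .
\]
We have $\sum_k\log c_k=0$, so $\Sigma(0+)=0$. We must show that $\Sigma\le0$. By \eqref{eq:backward},
\[
-y_k'=\frac\kappa H\,(c_ke^{y_k}-1)-\kappa(c_k-1)+r_k(e^{\Delta_k}-1).
\]
Let $J(c)=c-1-\log c\ge0$. Summation over $k$ gives
\begin{equation}\label{eq:sigma}
-\Sigma'\ \ge\ \frac\kappa H\,\Sigma+\kappa\sum_k\Bigl(\frac{J(c_ke^{y_k})}H-J(c_k)\Bigr)+\sum_kr_k\Delta_k .
\end{equation}

We claim that
\begin{equation}\label{eq:tangent}
\frac{J(c_ke^{y_k})}H-J(c_k)\ge\alpha_ky_k,\qquad\text{where}\quad
\alpha_k=\begin{cases}c_k-1,&k<q,\\ \log c_k,&k\ge q.\end{cases}
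\end{equation}
For $k<q$, use $1/H\ge1$ and $J(ce^y)-J(c)=c(e^y-1)-y\ge(c-1)y$.

For $k\ge q$, the killing rate is always at least $\kappa$, so $H\le H_k\le1$. Hence $s=-y_k\ge0$ and $1/H\ge e^s$. The left side of \eqref{eq:tangent} is therefore at least
\[
e^sJ(c_ke^{-s})-J(c_k)=1+\alpha_k-e^s(1+\alpha_k-s).
\]
Since $m<e\kappa$, we have $\alpha_k<1$, and this function is convex for $s\ge0$. At $s=0$ it vanishes and has slope $-\alpha_k$. This proves \eqref{eq:tangent}.

Now $y_k=\sum_{b=k}^{q-1}\Delta_b$ for $k<q$, and $y_k=y_q-\sum_{b=q}^{k-1}\Delta_b$ for $k\ge q$. Also $\sum_{k\ge q}(\alpha_k-\mu)=0$. Consequently,
\[
\kappa\sum_k(\alpha_k-\mu)y_k=-\sum_{b=l}^{q-1}\Delta_b\sum_{k=l}^b(\kappa-k+\kappa\mu)-\sum_{b=q}^{m-1}\Delta_b\sum_{k=b+1}^m\kappa(\alpha_k-\mu).
\]
The first inner sum is at most $r_b$ by Lemma~\ref{lm:rates}. The second is at most $\kappa(m-b)\le r_b$. Thus $\kappa\sum_k\alpha_ky_k+\sum_kr_k\Delta_k\ge\kappa\mu\Sigma$, and \eqref{eq:sigma} and \eqref{eq:tangent} yield
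\[
-\Sigma'\ge\kappa\,(\mu+1/H)\,\Sigma .
\]
So $\Sigma$ decreases wherever it is positive. Since $\Sigma(0+)=0$, it is never positive.
\end{proof}

For random vectors of equal length, write $V\preceq_{\mathrm s}V'$ if they can be coupled so that each order statistic of $V$ is at most the corresponding order statistic of $V'$. This relation is transitive, and it is preserved when independent blocks are concatenated. The last lemma is a variant of the comparison of order statistics that Proschan and Sethuraman \cite{PS76} proved for proportional hazards.

\begin{lemma}\label{lm:average}
Let $K_1,\dots,K_d$ be continuous distribution functions that vanish at $0$ and are positive on $(0,\infty)$. Suppose that every $K_{i+1}/K_i$ is nonincreasing. Let $V_i$ be independent with distribution functions $K_i$, and let $V_i'$ be i.i.d.\ with distribution function $(K_1\cdots K_d)^{1/d}$. Then $V\preceq_{\mathrm s}V'$.
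\end{lemma}

\begin{proof}
Define measures on $(0,\infty)$ by $\nu_i((t,\infty))=-\log K_i(t)$. Then $\nu_1\ge\dots\ge\nu_d$. Let $t_1>t_2>\cdots$ be the points of a Poisson process with intensity $\nu=\sum_i\nu_i$. Label them independently, giving a point $t$ the label $i$ with probability $p_i(t)=(d\nu_i/d\nu)(t)$, where $p_1\ge\dots\ge p_d$. The largest points with labels $1,\dots,d$ form a copy of $V$. Uniform labels give a copy of $V'$.

Condition on the points, and let $N_j$ be the number of distinct labels on $t_1,\dots,t_j$. Let $\beta_i$ be the probability that $i$ is among these labels, given $N_1,\dots,N_j$. In a sequence of labels that contains $i+1$ but not $i$, replace every $i+1$ by $i$. This map is injective, preserves $N_1,\dots,N_j$, and does not decrease the probability. Hence $\beta_1\ge\dots\ge\beta_d$. By Chebyshev's sum inequality,
\[
\Prob(N_{j+1}=N_j\mid N_1,\dots,N_j)=\sum_ip_i(t_{j+1})\beta_i\ \ge\ N_j/d .
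\]
For the counts $N'_j$ produced by uniform labels, equality holds. So the two counting processes can be coupled with $N_j\le N_j'$ for all $j$. The $k$-th largest coordinate of $V$ is the first point $t_j$ with $N_j=k$, and similarly for $V'$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Lemmas~\ref{lm:law} and~\ref{lm:indep}, $\xi\preceq_{\mathrm s}Z$. Let $\Hl$ be the geometric mean of $H_l,\dots,H_{q-1}$, and let $\Hh$ be that of $H_q,\dots,H_m$. The two blocks have sizes $n_1=q-l$ and $n_2=m-q+1$. By Lemma~\ref{lm:ratio}, Lemma~\ref{lm:average} applies within each block. Thus $Z\preceq_{\mathrm s}Z'$, where $Z'$ has independent coordinates, $n_1$ with distribution function $\Hl$ and $n_2$ with distribution function $\Hh$.

To merge the blocks, put
\[
K=\Hl\cdot(H/\Hl)^{n/n_2},\qquad \widehat K(t)=\sup_{0<s\le t}K(s).
\]
Then $\Hl^{n_1}K^{n_2}=H^n$, so Lemma~\ref{lm:product} gives $K\le\widehat K\le\Hh$. As $K(\infty)=1$, the function $\widehat K$ is a continuous distribution function. By Lemma~\ref{lm:ratio}, $H/\Hl$ is nonincreasing, and hence so is $K/\Hl$. For $t<t'$ it follows that
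\[
\frac{\widehat K(t')}{\Hl(t')}\le\max\Bigl\{\frac{\widehat K(t)}{\Hl(t)},\ \sup_{t\le s\le t'}\frac{K(s)}{\Hl(s)}\Bigr\}=\frac{\widehat K(t)}{\Hl(t)} .
\]
Replace $\Hh$ by $\widehat K$, which increases $Z'$ stochastically. Then apply Lemma~\ref{lm:average} to $n_1$ copies of $\Hl$ followed by $n_2$ copies of $\widehat K$. Their geometric mean is at least $H$. We conclude that $\xi\preceq_{\mathrm s}R$, where $R_1,\dots,R_n$ are i.i.d.\ $\Exp(\kappa)$.

Both $\xi$ and $R$ are exchangeable. Applying one independent uniform permutation to both sorted vectors gives a coupling with $\xi_i\le R_i$ for every $i$. Generate the matrix $(E_{ij})$ from its conditional law given $\xi$.

Finally, let $F^{-1}(u)=\inf\{x\colon F(x)\ge u\}$ and $\varphi(t)=F^{-1}(e^{-t})$. The function $\varphi$ is nonincreasing and maps $\Exp(a)$ to the law of $M_a$. So $X_{ij}=\varphi(E_{ij})$, $\pi=\pi^*$ and $Y_i=\varphi(R_i)$ have the required properties.
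\end{proof}

\begin{remark}
Only the last paragraph uses $F$. The theorem therefore remains true for independent entries whose distribution function $F_i$ depends on the row. In that case $Y_i$ has distribution function $F_i^\kappa$.
\end{remark}

\section{Optimality of the sample size}\label{sec:sharp}

\begin{theorem}\label{th:sharp}
Let $n\le m$ and $a_1,\dots,a_n>0$. Suppose that
\begin{enumerate}
\item the law of $X$ has no atom at its right endpoint (which may be infinite);
\item the set $\{t>0\colon\E e^{tX}<\infty\}$ is nonempty and open.
\end{enumerate}
If $\sum_{i=1}^nM_{a_i}^{(i)}\preceq\M_{n,m}$, then $a_1\cdots a_n\le\kappa^n$. In particular,
\[
\sum_{i=1}^nM_a^{(i)}\preceq\M_{n,m}\quad\text{if and only if}\quad a\le\kappa .
\]
\end{theorem}

\begin{proof}
Write the set in the second assumption as $(0,t^*)$. There are $\kappa^n$ generalized permutations, so for $0<t<t^*$ the assumed domination gives
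\begin{equation}\label{eq:union}
\prod_{i=1}^n\E e^{tM_{a_i}}\le\E e^{t\M_{n,m}}\le\sum_\pi\E e^{tS(\pi)}=\kappa^n\bigl(\E e^{tX}\bigr)^n .
\end{equation}
Let $X=F^{-1}(U)$ with $U$ uniform on $(0,1)$. Then $\E e^{tM_a}=\E[aU^{a-1}e^{tX}]$. For fixed $u\in(0,1)$,
\[
\E[e^{tX};\,U\le u]\le e^{tF^{-1}(u)}=o\bigl(\E e^{tX}\bigr),\qquad t\uparrow t^* .
\]
Indeed, if $t^*<\infty$, then $\E e^{tX}\to\infty$. If $t^*=\infty$, we use $\Prob(X>F^{-1}(u))>0$, which follows from the first assumption. Hence $\liminf_{t\uparrow t^*}\E e^{tM_a}/\E e^{tX}\ge au^a$. Letting $u\uparrow1$ and comparing with \eqref{eq:union}, we get $a_1\cdots a_n\le\kappa^n$. The sufficiency of $a\le\kappa$ follows from Theorem~\ref{th:main}.
\end{proof}

\begin{remark}
The assumptions hold for the Gaussian, exponential, Gumbel, Laplace, Poisson and uniform laws. For each of them, no sample size can be increased in the lower bound of \eqref{eq:greedy} or of \eqref{eq:main}.
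\end{remark}

\begin{remark}
For the Gumbel law, $M_a$ is distributed as $X+\log a$. The two lower bounds then have the same law, namely that of the upper bound shifted by $-n\log(m/\kappa)$. This shift is the source of the gap between the large deviation estimates in \cite{Mos25}. Theorem~\ref{th:main} does not reduce it, and by Theorem~\ref{th:sharp} no stochastic lower bound by a sum of $n$ independent maxima can.
\end{remark}

\section{Expectation, tail bounds and the law of large numbers}\label{sec:appl}

The obstruction in Theorem~\ref{th:sharp} lies in the right tail. For the expectation and for exponential bounds on the left tail, one can go beyond $\kappa$. Put $\bar m=m-(n-1)/2$.

\begin{theorem}\label{th:mean}
For every $F$, all $n\le m$ and all $s>0$,
\[
\E e^{-s\M_{n,m}}\le\bigl(\E e^{-sM_{\bar m}}\bigr)^n ,
\]
where infinite values are allowed. If $\E|X|<\infty$, then also
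\[
\E\M_{n,m}\ \ge\ n\,\E M_{\bar m}\ \ge\sum_{k=m-n+1}^m\E M_k .
\]
\end{theorem}

\begin{proof}
Let $n\ge2$, the case $n=1$ being trivial. The matrices for which the identity is the minimal assignment form a convex cone. So the density of $\xi$ is a marginal of a log-concave function. By Pr\'ekopa's theorem \cite{P73}, such marginals are log-concave. By the same theorem, $\Psi(t)=\Prob(\xi_i>t_i\text{ for all }i)$ is log-concave.

For $t\in[0,\infty)^n$, Lemma~\ref{lm:law} and dominated convergence give $\Psi(\varepsilon t)=1-\varepsilon\bar m\sum_it_i+o(\varepsilon)$ as $\varepsilon\downarrow0$. Hence
\[
\Psi(t)\le\exp\Bigl(-\bar m\sum_it_i\Bigr).
\]
Let $R\sim\Exp(\bar m)$. Then $\xi_i\preceq R$ for each $i$. Moreover, integration over level sets gives $\E\prod_if(\xi_i)\le(\E f(R))^n$ for every nondecreasing $f\ge0$.

With $X_{ij}=\varphi(E_{ij})$ as before, $\M_{n,m}\ge\sum_i\varphi(\xi_i)$. The choice $f=e^{-s\varphi}$ proves the first claim, and $\xi_i\preceq R$ gives $\E\M_{n,m}\ge n\E M_{\bar m}$. The last inequality holds because $\E M_a=\int(\mathbf 1\{x>0\}-F(x)^a)\,dx$ is concave in $a$.
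\end{proof}

For entries uniform on $[0,1]$ this gives $n-\E\M_{n,n}\le2n/(n+3)$, which recovers Karp's bound \cite{K87}. We finish with two consequences of Theorem~\ref{th:main}.

\begin{corollary}\label{cor:match}
Let $n\le m$, and keep each edge of $K_{n,m}$ independently with probability $p\in[0,1]$. The size of the largest matching stochastically dominates a binomial variable with parameters $n$ and $1-(1-p)^\kappa$. In particular,
\[
\bigl(1-(1-p)^\kappa\bigr)^n\le\Prob(\text{there is a matching of size }n)\le(\kappa p)^n .
\]
\end{corollary}

\begin{proof}
For Bernoulli entries, $\M_{n,m}$ is the size of the largest matching. Apply \eqref{eq:main}. The upper bound is the union bound.
\end{proof}

For fixed $n$ and $m$, the two sides are equivalent as $p\to0$. For $m=n$, the lower bound tends to $1$ when $p=C\log n/n$ with $C>e$, whereas the greedy lower bound never exceeds $p$.

\begin{corollary}\label{cor:lln}
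Let $g$ be slowly varying at $0$ with $g(0+)=+\infty$, and let $m=m(n)\ge n$. Then $\M_{n,m}/(n\,g(1/m))\to1$ in probability as $n\to\infty$, with no assumption on the left tail of $X$.
\end{corollary}

\begin{proof}
The upper estimate follows from Theorem~\ref{th:known} applied to the entries $X_{ij}^+$. For the lower estimate, take $Y_i$ from Theorem~\ref{th:main}. Since $F(0)<1$,
\[
\Prob(\min_iY_i\le0)\le nF(0)^{n/e}\to0 .
\]
For fixed $v>0$ and $m>v$, we have $\Prob(Y_i<g(v/m))\le(1-v/m)^\kappa\le e^{-v/e}$. By Chebyshev's inequality, with probability tending to $1$ at least $(1-2e^{-v/e})n$ of the $Y_i$ are at least $g(v/m)\sim g(1/m)$. It remains to let $v\to\infty$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For every law of the entries, the maximum of the assignment process lies stochastically between two sums of $n$ i.i.d.\ maxima. Their sample sizes $\kappa$ and $m$ differ by a factor less than $e$, and $\kappa$ cannot be increased. We have not determined all the vectors $(a_1,\dots,a_n)$ for which $\sum_iM_{a_i}^{(i)}\preceq\M_{n,m}$ holds for every $F$. A natural candidate condition is that, for each $j$, every product of $j$ of the $a_i$ is at most $m!/(m-j)!$. The lower bounds in \eqref{eq:greedy} and \eqref{eq:main} are its least and most balanced cases with $a_1\cdots a_n=\kappa^n$.

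\end{document}
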